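# Transforming Prioritized Defaults into Parallel Defaults with One Default per Priority Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Grosof showed that, in circumscription, finitely many prioritized propositional defaults are equivalent to $\sum_i 2^{m_i}$ parallel defaults, where $m_i$ counts the defaults above default $i$. He gave no lower bound, and he treated open defaults only by grounding under domain closure. We find the optimal number of defaults and remove the domain closure assumption.

Let $c(R)$ be the number of non-empty chains of the finite priority order $R$. For closed defaults, we give a transform that preserves the preference pre-order, adds no symbols, and outputs $c(R)$ parallel defaults, each of polynomial size. It never outputs more defaults than Grosof's, and it runs in polynomial time when $R$ has bounded height.

For arbitrary first-order defaults, we give a transform to $c(R)$ predicates minimized in parallel. It is independent of the base and correct on all domains, finite or infinite. It adds an axiom and auxiliary predicates, some of them fixed; auxiliary symbols cannot be avoided in general. On domains with at least two elements, a polynomial-size variant minimizes a single predicate.

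When the input defaults are distinct atoms, no base-independent translation that preserves conclusions on all domains uses fewer than $c(R)$ defaults, whatever symbols, axioms and fixtures it adds. In the propositional case this bound holds even for polynomial-time translations that read and rewrite the base, unless the polynomial hierarchy collapses. Finally, a polynomial-time conclusion-preserving translation for all propositional inputs exists if and only if $\mathrm{P}^{\mathrm{NP}}=\mathrm{P}^{\mathrm{NP}}_{\parallel}$.

## 1 INTRODUCTION

**THE COST OF REMOVING PRIORITIES:**
Priorities tell a default reasoner how to settle conflicts. In circumscription they were first arranged in layers [McCarthy, 1986] [Lifschitz, 1985], and later in partial orders [Grosof, 1991]. Grosof [1995] proved that they can be compiled away. His Theorems 7 and 8 replace closed prioritized defaults by parallel defaults that induce the same pre-order on models. The output is independent of the base, so it survives every change to the for-sure premises, and any reasoner for parallel defaults can use it.

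That output can be very large. Two layers of twenty defaults each become 20,971,540 parallel defaults. Grosof observes that layering does not help his construction. He suggests that priorities may be exponentially concise, but notes that he has no lower bound. Open defaults must first be grounded, which needs domain closure and can make the output exponential in the size of the domain.

**PROBLEMS ADDRESSED AND RESULTS:**
We ask how many parallel defaults are necessary, and whether grounding can be avoided. Both answers are governed by the chains of the priority order.

1. For closed defaults, one parallel default per chain suffices, in Grosof's own sense of equivalence (Theorems 7 and 8). The two layers above need 440 defaults.
2. For open defaults, one minimized predicate per chain suffices on all domains, given an added axiom and auxiliary predicates, some of them fixed (Theorem 13). If one-element domains are excluded, there is a polynomial-size translation with one minimized predicate (Theorem 14).
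3. When the input defaults are distinct atoms, the transforms of Theorems 8 and 13 are optimal among base-independent translations. They minimize the number of defaults, their largest arity, and their number of instances on each finite domain (Theorem 17). Fixtures are not counted on either side.
4. In the propositional case, a polynomial-time translation that reads the base cannot save even one default, for any fixed priority order, unless the polynomial hierarchy collapses (Theorem 18). Theorem 19 treats translations whose number of defaults may grow with the base.

Section 7 discusses related work and the ideas that we borrow.

## 2 PRELIMINARY DEFINITIONS

Let $R$ be a strict partial order on a finite set $N$, with $n=|N|\ge1$. We write $j>i$ when $j$ has higher priority than $i$. Put $U_i=\{j:j>i\}$ and $m_i=|U_i|$.

A *default* $E_i$ is a first-order formula with $a_i$ free variables. In a structure $M$ with domain $D$, it has an extension $E_i^M\subseteq D^{a_i}$. If $a_i=0$, the default is *closed*, and we identify its extension with a bit. For tuples of sets $X=(X_i)_{i\in N}$ and $Y=(Y_i)_{i\in N}$, define

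$$X\preceq Y\quad\text{iff}\quad \text{for all } i:\ \big(X_j=Y_j\text{ for all }j>i\big)\text{ implies }X_i\subseteq Y_i. \tag{1}$$

Write $X\prec Y$ if $X\preceq Y$ and $X\neq Y$. The *pre-order* $(E;R)$ compares structures $M,M'$ on the same domain by applying (1) to $E^M$ and $E^{M'}$. Defaults are *parallel* when $R=\emptyset$. *Minimizing* a predicate $P$ means using the default $\neg P(v)$.

Let $B$ be a sentence, the *base*, and $F$ a tuple of formulas, the *fixtures*. A model of the circumscription $PDC(B;E;R;\mathit{fix}\,F)$ is a model $M$ of $B$ that is not dominated. Here $M$ is *dominated* if some model $M'$ of $B$ on the same domain has $F^{M'}=F^M$ and $E^M\prec E^{M'}$. All symbols vary, subject to the fixtures.

**Lemma 1 (Basic Properties)**

The relation $\preceq$ is a partial order on tuples. If $X\preceq Y$ and $k$ is maximal among the indices where they differ, then $X_k\subsetneq Y_k$.

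**Proof**: The second claim is immediate from (1), and it gives antisymmetry. Reflexivity is clear. For transitivity, let $X\preceq Y\preceq Z$, and suppose $X$ and $Z$ agree on $U_i$. If $Y$ differs from them on $U_i$, take a maximal such $j\in U_i$. All three agree on $U_j$, so $X_j\subseteq Y_j\subseteq Z_j=X_j$, a contradiction. Thus all three agree on $U_i$, and $X_i\subseteq Y_i\subseteq Z_i$. □

A *chain* is a non-empty subset of $N$ totally ordered by $R$. We write $c(R)$ for the number of chains. The *arity* of a chain $C$ is $a(C)=\sum_{i\in C}a_i$.

**Definition 2 (Modular Translation)**

A *modular translation* of $(E;R)$ consists of a sentence $T$ and finite tuples of formulas $W$ and $G$. They may use the symbols of $E$ and new *auxiliary* symbols. Let $B$ and $F$ be over any vocabulary $Z$ that includes the symbols of $E$ and no auxiliary symbol. The *source* and the *target* are, respectively,

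$$PDC(B;E;R;\mathit{fix}\,F)\qquad\text{and}\qquad PDC(B\wedge T;W;\emptyset;\mathit{fix}\,F,G).$$

The translation is *exact* if, for all $Z,B,F$, the models of the source are precisely the $Z$-reducts of the models of the target. It is *conservative* if, for all $Z,B,F$, the two entail the same first-order $Z$-sentences.

Exact translations are conservative. Grosof's transform is exact, with trivial $T$, empty $G$, and no auxiliary symbols.

## 3 TRANSFORM EQUIVALENCE RESULTS, CLOSED DEFAULTS

We begin with examples. Throughout this section $x_i$ is the truth value of $E_i$. The idea is that a lower default need not distinguish all the truth assignments to the defaults above it. A single score for those assignments is enough.

**Example 3 (Two above One)**

Let $1>3$ and $2>3$. Keep $E_1$ and $E_2$. Add three defaults, saying that at least one, at least two, and all three of $E_1,E_2,E_3$ hold. This gives five defaults, where Grosof's construction gives six.

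**Example 4 (Two Layers)**

Let each of $k$ upper defaults outrank each of $k$ lower defaults. Keep the upper ones. For each lower $E_i$ and each $t=1,\dots,k+1$, add the default "at least $t$ formulas hold among $E_i$ and the upper defaults". This gives $k^2+2k$ defaults in place of $k+k2^k$.

**Example 5 (Diamond)**

Let $1>2>4$ and $1>3>4$, with 2 and 3 incomparable. Use the four scores

$$x_1,\qquad x_1+x_2,\qquad x_1+x_3,\qquad 3x_1+x_2+x_3+x_4.$$

Taking every non-trivial threshold of every score gives $1+2+2+6=11$ defaults.

**Definition 6 (Chain Transform)**

Let $\kappa(j,i)$ be the number of chains with top $j$ and bottom $i$. In particular $\kappa(i,i)=1$. Put

$$s_i(x)=\sum_{j\in N}\kappa(j,i)\,x_j,\qquad b_i=\sum_{j\in N}\kappa(j,i).$$

For $1\le t\le b_i$, let $W_{it}$ be a Boolean combination of the $E_j$ that holds exactly when $s_i(x)\ge t$. The *chain transform* $\mathcal C_R(E)$ is the tuple of all the $W_{it}$.

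Since $b_i$ counts the chains with bottom $i$, the output has $c(R)$ members. Deleting the bottom of a chain with at least two elements gives

$$\kappa(j,i)=[j=i]+\sum_{k>i}\kappa(j,k),\qquad\text{and hence}\qquad s_i(x)=x_i+\sum_{k>i}s_k(x). \tag{2}$$

**Theorem 7 (Chain Transform, Pre-Orders)**

For all $x,y\in\{0,1\}^N$,

$$x\preceq y\quad\text{iff}\quad s_i(x)\le s_i(y)\ \text{ for every } i.$$

Consequently, for closed defaults $E$, the pre-orders $(E;R)$ and $(\mathcal C_R(E);\emptyset)$ are equal.

**Proof**: Put $\Delta_i=s_i(y)-s_i(x)$. The quantity $s_i(x)-x_i$ depends only on the coordinates in $U_i$. Therefore

$$\text{if } x \text{ and } y \text{ agree on } U_i,\text{ then }\Delta_i=y_i-x_i. \tag{3}$$

If every $\Delta_i\ge0$, then (3) gives (1).

Conversely, let $x\preceq y$. We prove $\Delta_i\ge0$ by induction from the top of $R$. If $x$ and $y$ agree on $U_i$, use (1) and (3). Otherwise take a maximal $k\in U_i$ at which they differ. They agree on $U_k\subseteq U_i$, so $\Delta_k=1$ by (1) and (3). Every $\Delta_j$ with $j>i$ is non-negative by induction. Now (2) gives

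$$\Delta_i=(y_i-x_i)+\sum_{j>i}\Delta_j\ \ge\ -1+1=0.$$

Finally, $s_i$ takes integer values between $0$ and $b_i$. So $s_i(x)\le s_i(y)$ holds exactly when every $W_{it}$ true at $x$ is true at $y$. □

**Theorem 8 (Chain Transform, Circumscriptions)**

For closed defaults $E$, and any base $B$ and fixtures $F$,

$$PDC(B;E;R;\mathit{fix}\,F)\ \equiv\ PDC(B;\mathcal C_R(E);\emptyset;\mathit{fix}\,F).$$

**Proof**: The two sides have the same base and fixtures and, by Theorem 7, the same pre-order. □

## 4 ALGORITHM AND SIZE OF THE TRANSFORM

The transform is computed as follows.

1. Sort $N$ topologically, highest priorities first.
2. Compute all $\kappa(j,i)$ by (2), and then all $b_i$. Each has at most $n$ bits.
3. For each $i$ and each $t\le b_i$, write out $W_{it}$.

Step 3 needs only polynomial time per formula. The score $s_i$ is a sum of $n$ numbers of $n$ bits, each bit being $0$ or one of the $x_j$. A carry-save adder replaces three summands by two in constant depth, so $O(\log n)$ rounds leave two summands. Adding these and comparing with $t$ takes a further $O(\log n)$ depth, with gates of fan-in two. Unfolding this circuit gives a formula of size $n^{O(1)}$, into which we substitute the $E_j$. The total time is thus $c(R)$ times a polynomial in the input size.

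**Corollary 9 (Size)**

(a) $c(R)\le\sum_i2^{m_i}$, with equality exactly when every $U_i$ is totally ordered.

(b) If the largest chain has $h$ elements, then $2^h-1\le c(R)\le(1+n/h)^h-1$.

In particular, the transform runs in polynomial time on orders of bounded height.

**Proof**: (a) The number $b_i$ counts the totally ordered subsets of $U_i$, including the empty one.

(b) Every non-empty subset of a largest chain is a chain. For the upper bound, group the indices by the size of the largest chain that they top. This gives $h$ antichains, of sizes $n_1,\dots,n_h$. A chain meets each at most once, so $c(R)+1\le\prod_k(1+n_k)\le(1+n/h)^h$. □

**Remark:** Under domain closure and unique names one may ground first, as in Grosof's Theorem 10. On $d$ individuals the ground order has $\sum_C d^{a(C)}$ chains. For a fixed theory, the output is therefore polynomial in $d$. For one unary default above another it has $d^2+2d$ members, in place of $d+d2^d$.

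## 5 EXTENSION TO OPEN DEFAULTS WITHOUT DOMAIN CLOSURE

On an infinite domain, numerical scores no longer register every improvement. We replace them by sets, and replace inequalities by injections.

A *path* over a domain $D$ is a non-empty sequence

$$(i_1,u_1)\cdots(i_r,u_r),\qquad i_1>\dots>i_r,\quad u_k\in D^{a_{i_k}}.$$

Equivalently, it is a chain $C$ together with a tuple in $D^{a(C)}$. Let $\Pi$ be the set of paths. Given a tuple $X$ of relations $X_i\subseteq D^{a_i}$, call a path *violated* if $u_1\notin X_{i_1}$. Let $V(X)$ be the set of violated paths.

**Example 10 (One Open Default above One Closed)**

Let $P(v)$, with index 1, outrank $q$, with index 2. Suppose we make $P(g)$ true and in exchange make $q$ false. The path $(2)$ becomes violated. The two paths $(1,g)$ and $(1,g)(2)$ cease to be violated. One of them pays for the new violation, and the other is left over.

**Lemma 11 (Descent)**

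If $X\prec Y$, there is an injection $f:V(Y)\to V(X)$ that is not surjective.

**Proof**: Let $K\ne\emptyset$ be the set of maximal indices at which $X$ and $Y$ differ. By Lemma 1, for each $k\in K$ we can pick $g_k\in Y_k\setminus X_k$.

Let $\pi\in V(Y)$. If $\pi\in V(X)$, put $f(\pi)=\pi$. Otherwise the first entry $(i,u)$ of $\pi$ has $u\in X_i\setminus Y_i$. So $X$ and $Y$ differ at $i$, but $i\notin K$. Choose $k\in K$ with $k>i$, depending only on $i$, and put $f(\pi)=(k,g_k)\,\pi$.

Images of the first kind lie in $V(X)\cap V(Y)$. Images of the second kind lie in $V(X)\setminus V(Y)$, and determine $\pi$ by deletion of the first entry. Hence $f$ is injective. For $k\in K$, the one-entry path $(k,g_k)$ lies in $V(X)\setminus V(Y)$ and is too short to be an image of the second kind. □

**Definition 12 (Path Transform)**

Introduce the following auxiliary predicates:

- $O_i$, of arity $a_i$, for each $i\in N$;
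- $Ab_C$, of arity $a(C)$, for each chain $C$;
- $J_{CC'}$, of arity $a(C)+a(C')$, for each pair of chains.

Together the $Ab_C$ denote a set $Ab\subseteq\Pi$, and the $J_{CC'}$ denote a binary relation $J$ on $\Pi$. Let $T$ be the conjunction of four conditions.

- **(T1)** $O\preceq E$, in the sense of (1).
- **(T2)** If $O_i$ and $E_i$ have the same extension for every $i$, then $Ab=\Pi$.
- **(T3)** For every $\pi\in V(E)$ there is $\rho\in Ab$ with $J(\pi,\rho)$.
- **(T4)** If $J(\pi,\rho)$ and $J(\pi',\rho)$, then $\pi=\pi'$.

These conditions are first-order. A quantifier over paths is a finite conjunction or disjunction over chains $C$, followed by quantifiers on $a(C)$ variables. Membership in $V(E)$ is expressed by $\neg E_i(u)$, where $(i,u)$ is the first entry.

The *path transform* adds $T$ to the base, fixes the $O_i$, and minimizes the $Ab_C$ in parallel.

Informally, $Ab$ is a budget that must cover the violated paths. It may shrink only after the defaults have improved on the recorded origin $O$.

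**Theorem 13 (Path Transform)**

For every finite tuple $E$ of first-order defaults and every priority order $R$, the path transform is an exact modular translation.

**Proof**: Fix $B$ and $F$.

*Every model of the source expands to a model of the target.* Let $M$ be a model of the source. Expand it by setting $O=E^M$, $Ab=\Pi$, and $J$ equal to the identity. The expansion satisfies $T$.

Suppose it is dominated in the target by a structure with reduct $M'$ and budget $Ab'$. That structure has the same $O$, and $Ab'\ne\Pi$. By (T1) and (T2), $E^M=O\prec E^{M'}$. Also $M'\models B$ and $F^{M'}=F^M$. So $M$ is dominated in the source, a contradiction.

*Every model of the target reduces to a model of the source.* Let $(M,O,Ab,J)\models B\wedge T$, and suppose $M$ is dominated in the source by $M'$. We show that $(M,O,Ab,J)$ is dominated in the target.

Lemma 11 gives an injection $f:V(E^{M'})\to V(E^M)$ that misses some $\pi_0\in V(E^M)$. By (T3), choose $\rho_0\in Ab$ with $J(\pi_0,\rho_0)$. Expand $M'$ by the same $O$, together with

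$$Ab'=Ab\setminus\{\rho_0\},\qquad J'=\{(\pi,\rho):\pi\in V(E^{M'}),\ J(f(\pi),\rho)\}.$$

Since $O\preceq E^M\prec E^{M'}$, Lemma 1 gives $O\prec E^{M'}$. So (T1) holds, and (T2) holds vacuously.

For (T3), let $\pi\in V(E^{M'})$. There is $\rho\in Ab$ with $J(f(\pi),\rho)$. Since $f(\pi)\ne\pi_0$, condition (T4) for $J$ gives $\rho\ne\rho_0$. Thus $\rho\in Ab'$ and $J'(\pi,\rho)$.

Condition (T4) for $J'$ follows from (T4) for $J$ and the injectivity of $f$. The new structure therefore satisfies $B\wedge T$, agrees with the old one on all fixtures, and has $Ab'\subsetneq Ab$. □

**Theorem 14 (One Minimized Predicate)**

From any $(E;R)$ one can compute in polynomial time a modular translation that is exact on all domains with at least two elements, and whose only default minimizes one predicate, of arity $n+\sum_i a_i$.

**Proof**: Add two fixed auxiliary constants $\mathsf0,\mathsf1$ and the axiom $\mathsf0\ne\mathsf1$. Code a path by a tuple $z$ with a flag $z_i$ and a block $u_i$ of length $a_i$ for each $i\in N$. Let $\mathit{Path}(z)$ say that:

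- each flag is $\mathsf0$ or $\mathsf1$, and some flag is $\mathsf1$;
- no two incomparable indices both have flag $\mathsf1$;
- every block with flag $\mathsf0$ consists of $\mathsf0$'s.

The tuples satisfying $\mathit{Path}$ correspond bijectively to $\Pi$. The violated paths are defined by

$$\mathit{Path}(z)\wedge\bigvee_i\Big(z_i=\mathsf1\wedge\bigwedge_{j>i}z_j=\mathsf0\wedge\neg E_i(u_i)\Big).$$

Use one predicate $Ab$ and one predicate $J$, with axioms confining their arguments to $\mathit{Path}$. Conditions (T1)–(T4) now have polynomial size. Because the constants are fixed, any two structures being compared use the same coding. The proof of Theorem 13 applies unchanged, after choosing any two distinct elements for the constants in its first half. □

**Remarks:** If fixtures are unwanted, each can be replaced by two parallel defaults, the formula and its negation. Theorem 14 concerns the size of the theory. It does not promise cheaper inference, since the minimized predicate has large arity.

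Unlike Theorem 8, these results use auxiliary symbols. That is unavoidable, already for Example 10.

**Theorem 15 (Auxiliary Symbols Are Necessary)**

Let $P(v)$ outrank $q$, where $P$ is a unary predicate and $q$ is a propositional atom. These defaults have no exact modular translation without auxiliary symbols, even if $W$ may be countably infinite.

**Proof**: Suppose $(T,W,G)$ is one. Let $B$ say that $(P,q)$ coincides with $(P_1,q_1)$ or with $(P_2,q_2)$, where these four new symbols are fixed. Work on the domain $\mathbb Q$. For an interpretation $X$ of $(P,q)$, let $W(X)$ be the set of true instances of members of $W$.

Interpreting both parameter pairs as $X$ gives a model of the source. So every $X$ satisfies $T$. Now interpret them as $X$ and $Y$, where $X\prec Y$. The structure with $(P,q)=X$ is dominated in the source, and hence in the target. Its only competitor has $(P,q)=Y$. Therefore $W(X)\subsetneq W(Y)$.

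For $r\in\mathbb R$ and $\beta\in\{0,1\}$, let $X_{r,\beta}$ interpret $P$ as $\{v\in\mathbb Q:v<r\}$ and $q$ as $\beta$. For $r<r'$ we have $X_{r,0}\prec X_{r,1}\prec X_{r',0}$. The sets $W(X_{r,1})\setminus W(X_{r,0})$ are thus non-empty and pairwise disjoint. There are uncountably many of them, but only countably many instances. □

## 6 LOWER BOUNDS

Our lower bounds rest on a version of the binary counter for partial orders.

**Lemma 16 (Counter)**

There is a sequence $x^0\prec x^1\prec\dots\prec x^{c(R)}$ in $\{0,1\}^N$.

**Proof**: Let $w_i$ be the number of chains with top $i$. Then $w_i=1+\sum_{k<i}w_k$ and $\sum_iw_i=c(R)$.

Start from the zero vector. If the current vector $x$ is not all ones, choose a minimal $i$ with $x_i=0$. Every $k<i$ has $x_k=1$. Form $y$ by setting coordinate $i$ to 1 and all coordinates $k<i$ to 0.

Each coordinate that decreases lies below $i$, where $x$ and $y$ differ. Hence $x\prec y$. The weight $\sum_kw_kx_k$ rises by exactly one. The process therefore reaches the all-ones vector after exactly $c(R)$ steps. □

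### 6.1 MODULAR TRANSLATIONS

**Theorem 17 (Optimality)**

Let $E_i=P_i(v_i)$, where the $P_i$ are distinct predicates and $v_i$ is a tuple of $a_i$ distinct variables. Let $(T,W,G)$ be a conservative modular translation of $(E;R)$, and let $W_k$ have $e_k$ free variables. Then, for every $d\ge1$,

$$\sum_k d^{\,e_k}\ \ge\ \sum_{C}d^{\,a(C)}, \tag{4}$$

where $C$ ranges over chains. In particular, $|W|\ge c(R)$ and $\max_ke_k\ge\max_Ca(C)$. The path transform attains equality in all these bounds. For closed defaults, so does the chain transform.

**Proof**: Take new constants naming $1,\dots,d$, and let $F$ fix them. For a tuple $X$ of relations on $\{1,\dots,d\}$, let $\delta_X$ say that these constants are distinct, that they exhaust the domain, and that the $P_i$ have diagram $X$.

With base $\delta_X$ the source is consistent, so the target is too. Hence $\delta_X\wedge T$ has a model. Let $\mu(X)$ be the largest number of true instances of $W$ in such a model. It is an integer between $0$ and $\sum_kd^{e_k}$.

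We claim that $X\prec Y$ implies $\mu(X)<\mu(Y)$. Take $B=\delta_X\vee\delta_Y$. The source entails $\delta_Y$, and so the target does. If $\mu(X)\ge\mu(Y)$, then a model of $\delta_X\wedge T$ attaining $\mu(X)$ has the most true instances among all models of $B\wedge T$. It cannot be dominated, whatever the fixtures. It is thus a model of the target that falsifies $\delta_Y$, a contradiction.

Now order the ground instances by putting $(j,u)$ above $(i,u')$ when $j>i$. Definition (1) for bit vectors over this order coincides with (1) for tuples of relations. The chains of this order are the paths, and there are $\sum_Cd^{a(C)}$ of them. By Lemma 16 and the claim, $\mu$ takes at least $1+\sum_Cd^{a(C)}$ values. This proves (4).

Setting $d=1$ gives the bound on $|W|$. Letting $d$ grow gives the bound on arity. The equality statements follow from the definitions of the transforms. □

**Remarks:** In the purely propositional setting the same proof works without the constants. So Corollary 9(a) says exactly when Grosof's count is optimal for distinct atoms: when $R$ is a forest with its roots on top. The case $d=1$ also shows that Theorem 14 must exclude one-element domains whenever $n\ge2$.

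### 6.2 TRANSLATIONS THAT READ THE BASE

Everything in this subsection is propositional. A *base-reading translation* is an algorithm that maps $(B,E,R)$ to some $(B',W,G)$, possibly with new atoms. We require that $PDC(B;E;R)$ and $PDC(B';W;\emptyset;\mathit{fix}\,G)$ entail the same formulas over the atoms of the input. We shall repeatedly use one fact: a model of $B'$ that satisfies the largest possible number of defaults is a model of the target.

A language $L$ belongs to $\mathrm{BH}_k$, the $k$th level of the Boolean hierarchy, if there are NP sets $A_1\supseteq\dots\supseteq A_k$ such that $\xi\in L$ exactly when the largest $t$ with $\xi\in A_t$ is odd [Cai et al., 1988]. We take $t=0$ if there is none. Kadin [1988] proved that if $\mathrm{BH}_k$ is closed under complement for some $k\ge1$, then the polynomial hierarchy collapses to $\Sigma_3^p$.

**Theorem 18 (Reading the Base Saves No Default)**

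Fix any $R$, and let the $E_i$ be distinct atoms. Suppose a polynomial-time base-reading translation for this $(E;R)$ always outputs fewer than $c(R)$ defaults, with any number of fixtures. Then the polynomial hierarchy collapses to $\Sigma_3^p$.

**Proof**: Put $c=c(R)$, and take $x^0\prec\dots\prec x^c$ from Lemma 16. Let $\delta_t$ be the conjunction of literals describing $x^t$.

Let $L\in\mathrm{BH}_c$, witnessed by $A_1,\dots,A_c$. Given $\xi$, compute formulas $\varphi_t$ on fresh atoms such that $\varphi_t$ is satisfiable exactly when $\xi\in A_t$. Let $\varphi_0$ be true, and put

$$B=\bigvee_{t=0}^{c}(\delta_t\wedge\varphi_t),\qquad Q=\bigvee_{t\text{ odd}}\delta_t.$$

The source is consistent. All its models satisfy $\delta_t$ for the largest $t$ with $\varphi_t$ satisfiable. So it entails $Q$ if $\xi\in L$, and $\neg Q$ otherwise. The target $(B',W,G)$ has the same consistency and entailment properties.

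For a model $M$ of $B'$, let $k(M)\le c-1$ be the number of defaults that it satisfies. Of the two integers $k(M)$ and $k(M)+1$, let $g(M)$ be the even one if $M\models Q$, and the odd one otherwise. Thus $0\le g(M)\le c$.

Let $k^*$ be the maximum of $k(M)$. The models attaining it are models of the target, so they agree on $Q$. They therefore share a value $g^*\ge k^*$, which is odd exactly when $\xi\notin L$. Every other model has $g(M)\le k(M)+1\le k^*$. Hence $g^*$ is the maximum of $g$.

For $t=1,\dots,c$, define

$$A'_t=\{\xi:\ B'\text{ has a model }M\text{ with }g(M)\ge t\}.$$

These are nested NP sets, and they witness that the complement of $L$ is in $\mathrm{BH}_c$. Kadin's theorem applies. □

It remains to consider translations whose number of defaults may grow with the base. Let $\mathrm P^{\mathrm{NP}}_\parallel$ denote polynomial time with non-adaptive queries to an NP oracle. We use Krentel's [1988] theorem that the following problem is complete for $\mathrm P^{\mathrm{NP}}$: given a formula, decide whether it is satisfiable and its lexicographically largest model makes the last atom true.

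**Theorem 19 (Polynomial-Time Translation)**

A polynomial-time base-reading translation for all propositional inputs exists if and only if $\mathrm P^{\mathrm{NP}}=\mathrm P^{\mathrm{NP}}_\parallel$.

**Proof**: Suppose the translation exists. Given $B$ over $p_1,\dots,p_n$, use these atoms as defaults, with $1>\dots>n$. If $B$ is satisfiable, the only model of the source is the lexicographically largest model of $B$.

Translate. For each $k=0,\dots,|W|$, ask whether $B'$ has a model satisfying at least $k$ defaults, and whether it has such a model that also satisfies $p_n$. These queries are non-adaptive. If the first question always fails, $B$ is unsatisfiable. Otherwise, at the largest $k$ where it succeeds, the second answer solves Krentel's problem. So the two classes are equal.

Conversely, assume they are equal. Let $z$ list the atoms of the input. If $B$ is satisfiable, let $z^*$ be its model maximizing $\sum_is_i$, with ties broken lexicographically. Otherwise let $z^*$ be all zeros. By Theorem 7 and antisymmetry, $\sum_is_i$ increases strictly along $\prec$. So $z^*$ is a model of the source whenever $B$ is satisfiable.

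Binary search computes $z^*$ in polynomial time with an NP oracle. By assumption, each bit of $z^*$ is then computable with non-adaptive satisfiability queries. Pooling the queries, we obtain in polynomial time formulas $\psi_1,\dots,\psi_r$ on disjoint fresh atoms, and a circuit $\Gamma$ that outputs $z^*$ when told which $\psi_k$ are satisfiable.

Take fresh copies $z',z''$ of $z$ and a fresh atom $p$. Let $B'$ be

$$B(z')\wedge B(z'')\wedge\big(\neg p\supset z=z'\big)\wedge\Big(p\supset\big(E(z')\prec E(z'')\ \wedge\ z=\Gamma(\psi_1,\dots,\psi_r)\big)\Big),$$

with further atoms defining the gates of $\Gamma$. Fix $z'$, and take the parallel defaults $p,\psi_1,\dots,\psi_r$.

For each model $z'$ of $B$, these defaults can be satisfied independently of one another. Each $\psi_k$ can be made true exactly when it is satisfiable, and $p$ can be made true exactly when $z'$ is dominated in the source. So the models of the target with this $z'$ have $z=z'$ if $z'$ is undominated, and $z=z^*$ otherwise. Their projections to $z$ are precisely the models of the source. If $B$ is unsatisfiable, so is $B'$. □

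**Remark:** Theorems 18 and 19 require queries to be left unchanged. If a query $Q$ may be rewritten as $p\vee Q$, the last construction works without $\Gamma$ and the $\psi_k$. It then needs no assumption and only one default.

## 7 CONTRAST WITH OTHER APPROACHES

The closest work is [Grosof, 1995]. When the defaults above an index are totally ordered, our thresholds express the same conditions as his nested conjunctions and disjunctions. The saving comes from incomparable higher defaults. We know of no earlier determination of the optimal count for general $R$, and of no earlier modular translation of open prioritized defaults over arbitrary domains.

Costello [1998] showed that parallel formula circumscription captures every pre-order on the valuations of a finite propositional language. Moinard and Rolland [2000] studied smallest sets of formulas defining a given finite circumscription. Nebel [1994] and Coste-Marquis et al. [2004] compared the conciseness of several representations of preference. Bounding a representation by the length of a strict preference sequence is a familiar method, and we claim no novelty for the resulting bound $2^n-1$ on representing a lexicographic total order.

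In order theory, (1) on bit vectors is an ordinal power in the sense of Birkhoff [1942]. The least number of parallel defaults representing an order is its 2-dimension [Trotter, 1975]. Theorem 7 and Lemma 16 show that this ordinal power has 2-dimension exactly $c(R)$.

Other reductions have different targets. Lifschitz [1985] expresses layered priorities by a conjunction of parallel circumscriptions. Cadoli, Eiter and Gottlob [2005] express them by nested circumscription. Oikarinen and Janhunen [2007] and Wan et al. [2014] give linear translations into the stable model semantics, in the propositional and first-order cases respectively. Our lower bounds concern a single parallel circumscription and do not conflict with these results.

Several proof ideas have precedents. Condition (T2) adapts the saturation technique of Eiter and Gottlob [1995]. Theorem 15 adapts Debreu's [1954] argument that lexicographic preferences have no real-valued utility. Counting alternations, as in Theorem 18, is a standard tool for the Boolean hierarchy. Nebel [1996] separates belief revision schemes by the number of NP queries they need. The use of a precomputed solution in Theorem 19 resembles a device of Liberatore [2007] for default logics.

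## 8 SUMMARY; FUTURE WORK

For finitely many defaults that are distinct atoms, the optimal number of parallel defaults in a modular translation is the number of priority chains. Closed defaults attain this number with no new symbols. Open defaults attain it on all domains with auxiliary predicates and fixtures.

Three questions remain. We have minimized the number of defaults, but not the total length of their formulas. We have not determined whether the $n$ fixtures of the path transform can be removed without adding defaults. Finally, all our results assume a finite priority order, and we leave infinite well-founded orders open.

## References

[Birkhoff, 1942] G. Birkhoff. Generalized arithmetic. *Duke Mathematical Journal* 9.

[Cadoli, Eiter and Gottlob, 2005] M. Cadoli, T. Eiter, G. Gottlob. Complexity of propositional nested circumscription and nested abnormality theories. *ACM Transactions on Computational Logic* 6. arXiv:cs/0207072.

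[Cai et al., 1988] J. Cai, T. Gundermann, J. Hartmanis, L. Hemachandra, V. Sewelson, K. Wagner, G. Wechsung. The Boolean hierarchy I: structural properties. *SIAM Journal on Computing* 17.

[Coste-Marquis et al., 2004] S. Coste-Marquis, J. Lang, P. Liberatore, P. Marquis. Expressive power and succinctness of propositional languages for preference representation. *Proc. KR*.

[Costello, 1998] T. Costello. The expressive power of circumscription. *Artificial Intelligence* 104.

[Debreu, 1954] G. Debreu. Representation of a preference ordering by a numerical function. In *Decision Processes*, Wiley.

[Eiter and Gottlob, 1995] T. Eiter, G. Gottlob. On the computational cost of disjunctive logic programming: propositional case. *Annals of Mathematics and Artificial Intelligence* 15.

[Grosof, 1991] B. Grosof. Generalizing prioritization. *Proc. KR*.

[Grosof, 1995] B. Grosof. Transforming prioritized defaults and specificity into parallel defaults. *Proc. UAI*. arXiv:1302.4951.

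[Kadin, 1988] J. Kadin. The polynomial time hierarchy collapses if the Boolean hierarchy collapses. *SIAM Journal on Computing* 17; erratum, vol. 20, 1991.

[Krentel, 1988] M. Krentel. The complexity of optimization problems. *Journal of Computer and System Sciences* 36.

[Liberatore, 2007] P. Liberatore. Bijective faithful translations among default logics. arXiv:0707.3781.

[Lifschitz, 1985] V. Lifschitz. Computing circumscription. *Proc. IJCAI*.

[McCarthy, 1986] J. McCarthy. Applications of circumscription to formalizing common-sense knowledge. *Artificial Intelligence* 28.

[Moinard and Rolland, 2000] Y. Moinard, R. Rolland. Smallest equivalent sets for finite propositional formula circumscription. *Proc. Computational Logic*.

[Nebel, 1994] B. Nebel. Base revision operations and schemes: semantics, representation, and complexity. *Proc. ECAI*.

[Nebel, 1996] B. Nebel. How hard is it to revise a belief base? Report 83, Institut für Informatik, Universität Freiburg.

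[Oikarinen and Janhunen, 2007] E. Oikarinen, T. Janhunen. A linear transformation from prioritized circumscription to disjunctive logic programming. *Proc. ICLP*.

[Trotter, 1975] W. Trotter. Embedding finite posets in cubes. *Discrete Mathematics* 12.

[Wan et al., 2014] H. Wan, Z. Xiao, Z. Yuan, H. Zhang, Y. Zhang. Computing general first-order parallel and prioritized circumscription. *Proc. AAAI*.
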